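# A Short Proof that Fairness and Stability Are Compatible in Two-Sided Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that doctors are divided into clusters of equally qualified candidates, that each doctor ranks the hospitals, and that each hospital ranks the clusters. Karni, Rothblum and Yona [ITCS 2022] proved that one can efficiently find a lottery over matchings in which no doctor envies another member of the same cluster, and a blocking pair occurs with probability at most $\tau$. We give a short proof of their theorem.

- **A one-line iteration.** Each hospital keeps one number, the total probability it has offered, and repeatedly adds to it the unfilled part of its position. Fairness and stability follow from the final offers alone, with no reference to the history of the run.
- **Exact stability by the same argument.** Replacing the iteration by at most $2n^2$ linear programs, where $n$ is the number of doctors, gives $\tau=0$ in polynomial time.

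## 1 Introduction

When two equally qualified doctors want the same position, treating them fairly requires a lottery. The obvious lottery breaks the hospitals' ties at random and runs the Gale-Shapley algorithm [GS62]. Karni, Rothblum and Yona [KRY22] showed that this can leave a doctor envious of an equally qualified colleague. The outcome then violates *preference-informed individual fairness* (PIIF) [KKRY20], a relaxation of individual fairness (IF) [DHP+12].

Their main theorem says that a better lottery can be found efficiently, provided that the similarity metric takes only the values 0 and 1 (a *proto-metric*) and the hospitals' preferences are strictly IF.

**Theorem 1.1** ([KRY22, Theorem 1.2], informal)**.** *For a proto-metric, strictly IF hospital preferences and arbitrary doctor preferences, an allocation that is PIIF and $\tau$-approximately stable can be computed in time polynomial in $n$ and $1/\tau$.*

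They give two algorithms, one approximately fair and one perfectly fair. We have stated, and will prove, the stronger guarantee.

### 1.1 This Work: Standing Offers

In our algorithm, hospital $h$ makes offers of total probability $t_h$, which may exceed 1. It goes through the clusters from best to worst, offering the same amount to all members of a cluster and at most 1 to each doctor. Each doctor takes the best unit of probability on offer. If a fraction $v_h$ of the position at $h$ remains vacant, the hospital updates

$$t_h\leftarrow t_h+v_h .$$

Three observations make up the proof.

- **Fairness.** Doctors in the same cluster choose from the same offers, so neither envies the other.
- **Stability.** A hospital reaches a cluster only after offering a full unit to every doctor it prefers. Those doctors then take nothing worse than that hospital.
- **Convergence.** No position is ever overfilled, and all positions are full once some $t_h$ reaches $n$. The sum $\sum_h t_h$ grows by the total vacancy in each round, so that vacancy is at most $\tau$ within $\lceil n^2/\tau\rceil$ rounds.

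The only external result used for Theorem 1.1 is the Birkhoff–von Neumann decomposition, which [KRY22] also uses.

### 1.2 Related Work

**The original proof.** The perfectly fair, hospital-proposing algorithm of [KRY22] runs the probabilistic serial procedure [BM01] in every cluster in every round. Its analysis compares consecutive runs of that procedure, by induction on the order in which hospitals are exhausted. The analysis of the doctor-proposing algorithm tracks how shares within a cluster evolve after a rejection, and yields only approximate fairness. Our proof needs neither argument.

We do keep two ideas from [KRY22]: measuring progress by proposed probability mass, and spreading the leftover mass evenly within clusters while charging all instability to it. Our round bound matches the $O(n^2/\tau)$ bound of their doctor-proposing algorithm. With $m$ clusters, their hospital-proposing algorithm takes $O(nm/\tau)$ rounds.

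**Lotteries with ties.** Kesten and Ünver [KÜ15] introduced strong ex-ante stability, which in our setting implies both PIIF and exact stability. The existence of such lotteries also follows from the limiting procedure of Alkan and Gale [AG03], once suitable choice functions are shown to satisfy their axioms; see Karzanov [Kar24] and Imamura and Kawase [IK26]. That existence theorem gives no running time.

Cookson and Shah [CS25] showed that the algorithm of [KÜ15] can fail to terminate. They gave an exact polynomial-time algorithm, based on strongly connected components, that allows ties on both sides. The statement we prove in Section 4 is therefore known. Its device of covering many small steps by one linear computation also has precedents [KÜ15, Kar23, CS25]. Our version needs no proposal graph and no analysis of cycles or components.

**Cutoffs.** The number $t_h$ is a reparametrized admission cutoff, in the sense of Azevedo and Leshno [AL16]. The closest construction to ours is the market clearing cutoffs mechanism of McLennan, Takayama and Tamura [MTT25] for school choice with coarse priorities. The view of deferred acceptance as a monotone iteration is due to Adachi [Ada00] and Fleiner [Fle03], and offers that stay open appear in the cumulative offer process of Hatfield and Milgrom [HM05].

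We claim none of these ideas. Our contribution is the short derivation of the full algorithmic theorem from them. Measuring a cutoff in units of offered probability makes the vacancy a safe step size and a measure of progress at once, and the iteration can be stopped early with no loss of fairness.

**Organization.** Section 2 fixes the model. Section 3 contains the entire proof of Theorem 1.1. Section 4 extends it to exact stability, and Section 5 lists open questions.

## 2 Definitions and Problem Formulation

There is a set $\mathcal D$ of $n$ doctors and a set $\mathcal H$ of $n$ hospitals. The proto-metric partitions $\mathcal D$ into *clusters*, with distance 0 inside a cluster and 1 between clusters. We write $c_i$ for the size of the cluster of doctor $i$, and $z^+=\max\{z,0\}$. Vectors and matrices are compared entrywise.

An *allocation* is a distribution over perfect matchings $M$. The partners of $i$ and $h$ are denoted $M(i)$ and $M(h)$. The *matrix* of the allocation is $P_{ih}=\Pr[M(i)=h]$.

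**Fact 2.1** (Birkhoff–von Neumann [Bir46])**.** *Every nonnegative $n\times n$ matrix whose rows and columns sum to 1 is the matrix of an allocation. For a rational matrix, such an allocation can be listed explicitly in time polynomial in the bit length of the matrix.*

### 2.1 Preferences

Doctor $i$ has a strict order $\succ_i$ on $\mathcal H$, and $g\succeq_i h$ means $g\succ_i h$ or $g=h$.

Each hospital has a random ranking of $\mathcal D$. It is *strictly IF* if the clusters always appear in one fixed order, and members of a cluster have the same rank distribution. We assume this throughout. We write $i\succ_h j$ when $h$ puts the cluster of $i$ strictly before that of $j$. The algorithms use only the clusters and the orders $\succ_i$ and $\succ_h$.

### 2.2 Fairness

For a proto-metric, PIIF amounts to envy-freeness within clusters, in the sense of stochastic domination [KRY22, Section 2.2].

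**Definition 2.2** (PIIF)**.** An allocation with matrix $P$ is *PIIF* if, for all doctors $i,j$ in the same cluster and every hospital $h$,

$$\sum_{g\succeq_i h}P_{ig}\ \ge\ \sum_{g\succeq_i h}P_{jg}.$$

### 2.3 Stability

**Definition 2.3** ($\tau$-Stability)**.** A pair $(i,h)$ *blocks* a matching $M$ if $h\succ_i M(i)$ and $i\succ_h M(h)$. An allocation is *$\tau$-stable* if a matching drawn from it has a blocking pair with probability at most $\tau$.

**Remark 2.4.** This is the notion used in [KRY22, Theorem 1.2]. It also implies the *$\tau$-contract stability* of their formal statements.

There, a tuple $(h,i;h',i')$ with $i,i'$ in different clusters and $h\succ_i h'$ is an *active contract* if two conditions hold. The event $E=\{M(h)=i',\,M(i)=h'\}$ has positive probability, and exchanging the partners on $E$ strictly improves the prospect of $h$ under stochastic domination. The requirement is that the union of these events, over all active contracts, has probability at most $\tau$.

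If $i'\succ_h i$, the exchange gives $h$ a worse doctor in every ranking it can draw, so it is not an improvement. An active contract therefore has $i\succ_h i'$, and $(i,h)$ blocks every matching in $E$.

## 3 A PIIF and $\tau$-Stable Algorithm Given a Proto-Metric

### 3.1 Allocation Sub-Routine

We describe how a vector $t\in\mathbb R_{\ge0}^{\mathcal H}$ determines an allocation. The argument $t$ is omitted when it is clear.

**Offers.** Let $N_{ih}$ be the number of doctors $j$ with $j\succ_h i$. Hospital $h$ offers doctor $i$ the amount

$$a_{ih}=\min\Big\{1,\ \frac{(t_h-N_{ih})^+}{c_i}\Big\}.$$

The intervals $[N_{ih},N_{ih}+c_i]$, one for each cluster, tile $[0,n]$ in the order preferred by $h$. As $t_h$ crosses the interval of a cluster, the offers to its members rise together from 0 to 1. Hence:

- **(O1)** Doctors in the same cluster receive the same offers.
- **(O2)** If $a_{jh}>0$ and $i\succ_h j$, then $a_{ih}=1$.
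- **(O3)** Each $a_{ih}$ is nondecreasing in $t$, and $\sum_i a_{ih}=\min\{t_h,n\}$.

**Choices.** Doctor $i$ takes offers from best to worst, up to a total of one unit. The amount taken from $h$ is

$$x_{ih}=\min\Big\{a_{ih},\ \Big(1-\sum_{g\succ_i h}a_{ig}\Big)^+\Big\}. \tag{1}$$

Equivalently, for every $h$,

$$\sum_{g\succeq_i h}x_{ig}=\min\Big\{1,\ \sum_{g\succeq_i h}a_{ig}\Big\}. \tag{2}$$

**Leftovers.** Define the unassigned mass of doctor $i$, the vacancy of hospital $h$, and their common total by

$$u_i=1-\sum_h x_{ih},\qquad v_h=1-\sum_i x_{ih},\qquad \varepsilon=\sum_i u_i=\sum_h v_h .$$

Applying (2) to the last hospital on the list of $i$ gives

$$u_i=\Big(1-\sum_h a_{ih}\Big)^+ . \tag{3}$$

Call $t$ *feasible* if $v(t)\ge0$. For feasible $t$, set

$$P_{ih}=x_{ih}+\frac{u_iv_h}{\varepsilon}, \tag{4}$$

where the last term is omitted if $\varepsilon=0$ (in which case $u=v=0$). The added term is nonnegative, and it sums to $u_i$ in row $i$ and to $v_h$ in column $h$. So all rows and columns of $P$ sum to 1. Let $\pi_t$ be an allocation with matrix $P$, obtained from Fact 2.1.

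### 3.2 Fair Standing Offers

> **Algorithm 1: Fair Standing Offers**
>
> 1. $t\leftarrow 0$.
> 2. **while** $\varepsilon(t)>\tau$ **do** $t\leftarrow t+v(t)$.
> 3. **return** $\pi_t$.

Like the rounds in [KRY22], the rounds of this algorithm are local. Doctors need only their own rankings and offers. Hospitals need only their own rankings and the amount taken from them.

**Theorem 3.1.** *For every proto-metric, all strictly IF hospital preferences, all doctor preferences and every $\tau>0$, Algorithm 1 returns an allocation that is PIIF and $\tau$-stable, and hence $\tau$-contract stable. It performs at most $\lceil n^2/\tau\rceil$ rounds and runs in time polynomial in $n$ and $1/\tau$.*

**Proof outline.** Lemmas 3.2 and 3.3 establish stability and fairness for any feasible $t$, however it was found. Lemma 3.5 shows that the algorithm stays feasible and stops quickly.

### 3.3 The Allocation $\pi_t$ is $\varepsilon$-Stable

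**Lemma 3.2.** *If $t$ is feasible, then $\pi_t$ is $\varepsilon(t)$-stable.*

*Proof.* Suppose $(i,h)$ blocks a matching $M$ in the support of $\pi_t$, and let $j=M(h)$. If $x_{jh}>0$, then $a_{jh}>0$, so $a_{ih}=1$ by (O2). By (2) and $P\ge x$, doctor $i$ then gets $h$ or a better hospital with probability 1. This contradicts $h\succ_i M(i)$.

Thus every blocked matching in the support contains a pair $(j,h)$ with $x_{jh}=0$. By the union bound, the probability of drawing such a matching is at most

$$\sum_{(j,h):\,x_{jh}=0}P_{jh}\ \le\ \sum_{j,h}(P_{jh}-x_{jh})\ =\ \varepsilon. \qquad\blacksquare$$

### 3.4 The Allocation $\pi_t$ is PIIF

**Lemma 3.3.** *If $t$ is feasible, then $\pi_t$ is PIIF.*

*Proof.* Let $i,j$ be in the same cluster. Doctor $j$ takes at most one unit in total, and $x_{jg}\le a_{jg}=a_{ig}$ by (O1). So for every $h$, by (2),

$$\sum_{g\succeq_i h}x_{jg}\ \le\ \min\Big\{1,\sum_{g\succeq_i h}a_{ig}\Big\}\ =\ \sum_{g\succeq_i h}x_{ig}.$$

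By (3) and (O1) we have $u_i=u_j$. Hence (4) adds the same vector to rows $i$ and $j$, and the inequality also holds for $P$. $\blacksquare$

### 3.5 Algorithm 1 Converges

**Claim 3.4.**

*(a) If $0\le t\le t'$, then $t+v(t)\le t'+v(t')$.*

*(b) If $\varepsilon(t)>0$, then $t_h<n$ for every $h$.*

*Proof.* (a) By (1), the declined amount

$$a_{ih}-x_{ih}=\Big(a_{ih}-\Big(1-\sum_{g\succ_i h}a_{ig}\Big)^+\Big)^+$$

is nondecreasing in all the offers, and hence in $t$. By (O3),

$$t_h+v_h=1+(t_h-n)^+ +\sum_i(a_{ih}-x_{ih}),$$

and every term on the right is nondecreasing in $t$.

(b) If $t_h\ge n$, then $h$ offers a full unit to every doctor, so $u=0$ by (3). $\blacksquare$

**Lemma 3.5.** *Every vector $t$ in Algorithm 1 is feasible, and there are at most $\lceil n^2/\tau\rceil$ rounds.*

*Proof.* The vector $0$ is feasible. If $t$ is feasible and $t'=t+v(t)$, then $t'\ge t$. Claim 3.4(a) gives $t'+v(t')\ge t+v(t)=t'$, so $t'$ is feasible.

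Each round increases $\sum_h t_h$ by $\varepsilon(t)>\tau$. If round $k$ takes place, then at its start

$$(k-1)\tau\le\sum_h t_h<n^2,$$

by Claim 3.4(b). Therefore $k\le\lceil n^2/\tau\rceil$. $\blacksquare$

*Proof of Theorem 3.1.* By Lemma 3.5, the loop ends within the stated number of rounds, at a feasible $t$ with $\varepsilon(t)\le\tau$. Lemmas 3.2 and 3.3 and Remark 2.4 give the guarantees on the output.

Using running sums in (1), a round takes $O(n^2)$ arithmetic operations. The loop divides only by cluster sizes, all of which divide $n!$. So after $k$ rounds, the entries of $t,a,x,u,v$ are integer multiples of $(n!)^{-(k+1)}$ lying in $[0,n+1]$. Their bit lengths are polynomial in $n$ and $1/\tau$, and hence so is the time spent on the loop, on (4) and on Fact 2.1. $\blacksquare$

## 4 A PIIF and Exactly Stable Algorithm

By Lemmas 3.2 and 3.3, exact stability requires only a feasible $t$ with $\varepsilon(t)=0$. The function $v$ is piecewise affine, so we can cross each of its pieces with one linear program. We use the fact that a rational linear program with a nonempty bounded feasible region can be solved exactly in time polynomial in its bit length [Kha79].

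### 4.1 Standing Offers with Long Steps

Consider the following indexed family of $2n^2$ continuous nondecreasing functions of $t$, which we call *tests*:

$$t_h/k\quad(h\in\mathcal H,\ k=1,\dots,n),\qquad\quad A_{ih}(t)=\sum_{g\succeq_i h}a_{ig}(t)\quad(i\in\mathcal D,\ h\in\mathcal H).$$

Let $S(s)$ be the set of tests $f$ with $f(s)\ge1$, and define

$$R(s)=\big\{\,t\ge0:\ \ v(t)\ge0,\ \ f(t)\ge1\text{ for } f\in S(s),\ \ f(t)\le1\text{ for } f\notin S(s)\,\big\}.$$

> **Algorithm 2: Standing Offers with Long Steps**
>
> 1. $s\leftarrow0$.
> 2. **while** $\varepsilon(s)>0$ **do** replace $s$ by a maximizer of $\sum_h t_h$ over $t\in R(s)$.
> 3. **return** $\pi_s$.

**Theorem 4.1.** *For the instances of Theorem 3.1, Algorithm 2 returns a PIIF and $0$-stable allocation in time polynomial in $n$.*

### 4.2 Algorithm 2 Converges

The vector $s$ is always feasible, since $0$ is feasible and so is every point of $R(s)$.

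**Lemma 4.2.** *If $s$ is feasible and $\varepsilon(s)>0$, then $R(s)$ is a nonempty polytope. Linear inequalities describing it can be computed from $S(s)$ in time polynomial in $n$.*

*Proof.* We have $s\in R(s)$. Since $s_h<n$ by Claim 3.4(b), the constraints on the tests $t_h/k$, together with $t\ge0$, define the box $\lfloor s_h\rfloor\le t_h\le\lfloor s_h\rfloor+1$. The offers have only integer breakpoints, so every $a_{ih}$ and $A_{ih}$ is affine on this box.

The constraints on the tests $A_{ih}$ are therefore linear. They also specify, for each $i,h$, which argument attains $\min\{1,A_{ih}\}$. Taking consecutive differences in (2) then expresses $x$, and hence $v$, as an affine function of $t$. So $v(t)\ge0$ is linear as well.

There are $O(n^2)$ inequalities, all determined by $S(s)$ and the instance. Their coefficients are integer multiples of $1/n!$, of absolute value polynomial in $n$. $\blacksquare$

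**Lemma 4.3.** *Algorithm 2 performs at most $2n^2$ rounds.*

*Proof.* Suppose a round replaces $s$ by $t$, and $\varepsilon(t)>0$. The definition of $R(s)$ gives $S(t)\supseteq S(s)$. Assume that the two sets are equal.

Choose $h$ with $v_h(t)>0$, and increase $t_h$ by some $\delta\in(0,v_h(t)]$. By Claim 3.4(a), the vacancy $v_h$ falls by at most $\delta$ and no other vacancy falls, so the new vector is feasible. Tests in $S(s)$ remain at least 1, by monotonicity. All other tests are strictly below 1 at $t$, and by continuity they remain so for small $\delta$. The new vector then lies in $R(s)$, contradicting the maximality of $t$.

Thus every round that does not end the loop strictly enlarges $S$. By Claim 3.4(b), $S$ misses some test as long as $\varepsilon>0$, so there are fewer than $2n^2$ such rounds. $\blacksquare$

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, the algorithm solves at most $2n^2$ linear programs, each of bit length polynomial in $n$. Each program depends on the previous solution only through $S(s)$, so bit lengths do not accumulate. The final $s$ is feasible and has $\varepsilon(s)=0$, so Lemmas 3.2 and 3.3 complete the proof. $\blacksquare$

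## 5 Open Questions

We do not know whether the bound $\lceil n^2/\tau\rceil$ is tight for Algorithm 1. Algorithm 2 removes the dependence on $\tau$ but is centralized. Is there an equally simple local rule whose number of rounds is polynomial in $n$ and $\log(1/\tau)$?

Our proof depends on having (O1) and (O2) together, which is possible because each hospital is indifferent within clusters. It does not address the question, raised in [KRY22], of whether fair and stable allocations exist for general metrics or for unfair hospital preferences.

## References

[Ada00] H. Adachi. On a characterization of stable matchings. *Economics Letters* 68, 2000.

[AG03] A. Alkan and D. Gale. Stable schedule matching under revealed preference. *Journal of Economic Theory* 112:289–306, 2003.

[AL16] E. M. Azevedo and J. D. Leshno. A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124, 2016.

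[Bir46] G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán, Revista Ser. A* 5, 1946.

[BM01] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory* 100, 2001.

[CS25] B. Cookson and N. Shah. Fairly stable two-sided matching with indifferences. *COMSOC*, 2025.

[DHP+12] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

[Fle03] T. Fleiner. A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research* 28, 2003.

[GS62] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69:9–15, 1962.

[HM05] J. W. Hatfield and P. R. Milgrom. Matching with contracts. *American Economic Review* 95, 2005.

[IK26] K. Imamura and Y. Kawase. Stable and fair random allocations in a two-sided discrete-concave market. arXiv:2606.18574, 2026.

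[Kar23] A. V. Karzanov. On diversifying stable assignments. arXiv:2308.09797, 2023.

[Kar24] A. V. Karzanov. On stable assignments generated by choice functions of mixed type. arXiv:2401.11556, 2024.

[Kha79] L. G. Khachiyan. A polynomial algorithm in linear programming. *Doklady Akademii Nauk SSSR* 244, 1979.

[KKRY20] M. P. Kim, A. Korolova, G. N. Rothblum and G. Yona. Preference-informed fairness. *ITCS*, 2020.

[KRY22] G. Karni, G. N. Rothblum and G. Yona. On fairness and stability in two-sided matchings. *ITCS*, LIPIcs 215, 92:1–92:17, 2022. Numbering refers to the full version, arXiv:2111.10885.

[KÜ15] O. Kesten and M. U. Ünver. A theory of school-choice lotteries. *Theoretical Economics* 10:543–595, 2015.

[MTT25] A. McLennan, S. Takayama and Y. Tamura. Efficient computationally tractable school choice mechanisms. Working paper, February 2025.
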